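# Bounded Model Checking of Global Higher-Order References without Bounding Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study HORef, the simply typed language with global higher-order references for which Lin and Tzevelekos introduced bounded model checking by call depth. We replace call depth with a bound $h$ on self-modification: on the length of chains in which a stored function installs or returns another function, which does the same in turn. Recursion, including recursion through the store, and the number of assignments remain unbounded. We prove that the $h$-bounded behaviour of every closed program is exactly that of a simply typed program without higher-order references, of size polynomial in the program and $h$. Over finite data, its monadic second-order properties are therefore decidable.

From this we derive a dichotomy. Annotate function types with the references they may write, and fix the annotated types of the references. Over finite data, reachability is decidable for the programs of this signature if and only if its writes form no cycle. Reads need no restriction, and in the acyclic case a single bound suffices for all programs. Finally, we show that reachability at bound $h$ is $(h+2)$-EXPTIME-hard, even with one higher-order reference.

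## 1 Introduction

What Bounded Model Checking (BMC) [3] can establish depends on what it bounds. For concurrent programs, a bound on context switches leaves the recursion of each thread untouched, and the bounded problem reduces to sequential verification [18,12]. We give a reduction of this kind for higher-order store.

Lin and Tzevelekos [13] developed BMC for HORef, a call-by-value language whose global references may hold functions. They bound the depth of calls, as they also do in their later work on open libraries [14]. Their method verifies a program only if no run exceeds the bound, which excludes programs with unbounded loops.

Higher-order model checking [17,8] has no such limitation. It decides all monadic second-order (MSO) properties of simply typed recursive programs over finite data, also in the presence of a finite global store [6]. However, reachability becomes undecidable once functions can be stored. Passing the store explicitly requires recursive types, for which model checkers are necessarily incomplete [10].

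The known way to avoid recursive types is *stratification* [4,1], in which references are ordered and a stored function may only access smaller ones. Tranquilli [19] showed that this is exactly the condition under which his store-passing translation needs no recursive types. It forbids a stored function to read its own reference, and so rules out Landin's knot and recursive late binding. In a different direction, Kobayashi [9] gives a decidable fragment with dynamically allocated Boolean references, controlled by linear types.

We show that only writes have to be stratified, and we turn their stratification into a bound that applies to every program. Our results concern closed programs with ground inputs and global references. As in [13], there is no dynamic allocation.

1. We define an $h$-bounded semantics that restricts neither call depth nor the number of assignments. Every error appears at some bound (Proposition 1).
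2. We translate this semantics exactly into simply typed programs without higher-order references, over any data domain (Theorem 1). Over finite data, MSO model checking at each bound is decidable (Corollary 1).
3. We classify all signatures of references with write effects (Theorem 2). If the signature is *write-acyclic*, one bound captures every run of every program, and full MSO model checking is decidable over finite data. Otherwise even reachability is undecidable.
4. Our translation increases the depth of types linearly in $h$. No polynomial-time translation can avoid this (Theorem 3).

The following program over Booleans illustrates the approach. Here `*` reads an input.

```
r := λx. not x;
while * do
  let old = !r in
  r := (λx. if * then old x else !r (!r (!r x)));
  assert (!r 0 = 1)
done
```

The program is safe, because every call that returns computes negation. It exceeds every bound on call depth, builds arbitrarily long chains of closures, and is not stratified. Passing the store would give the contents of `r` a type $T=T\to\mathtt{int}\to\mathtt{int}$.

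However, `r` cannot change while one of the stored functions is running. We can therefore abstract each stored function over the *meaning* of `!r`, and compute that meaning by recursion when the main loop makes a call:

```
letrec loop g =
  if * then
    let g' = λself. λx. if * then g self x else self (self (self x)) in
    letrec self x = g' self x in
    assert (self 0 = 1); loop g'
  else ()
in loop (λself. λx. not x)
```

This program is simply typed and has no references. The step we took is the fixed-point reading of late binding due to Cook and Palsberg [5].

That step fails in general. A stored function may itself assign references. It may also return a closure that has captured `!r` and is called after the store has changed, when `self` is out of date. We address this by dividing execution into levels. Each closure carries one entry point tied to the store of its present level, and an untied entry point for every lower level. A closure that leaves a level keeps only the untied ones. Our capped ranks resemble the indices of labelled $\lambda$-calculi and step-indexed models [20,2], but recursion does not consume them.

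Section 2 gives the language and the bounded semantics. Section 3 presents the translation and Section 4 its soundness. Section 5 proves the dichotomy, and Section 6 the lower bound.

## 2 The Language: HORef with Ranks

Types are given by
$$\theta ::= \mathtt{unit}\mid\mathtt{int}\mid\theta\times\theta\mid\theta\to\theta .$$
The *depth* of a type is its maximal nesting of arrows. The type $\mathtt{int}$ ranges over a fixed set $\mathbb D\supseteq\{0,1\}$ with total operations $\oplus$. Programs are ***finitary*** when $\mathbb D$ is finite.

References are global. Ground references $g$ have type $\mathtt{int}$. Higher-order references $r$ form a finite set $H$ and have function types $\theta_r$. A reference of product type can be split into its components. We name all intermediate results, so that terms are:
$$\begin{aligned}
a &::= x\mid()\mid n\mid x\oplus y\mid\langle x,y\rangle\mid\pi_i\,x\mid{!g}\mid g:=x\mid\mathtt{io}\ x\\
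\ell &::= \mathtt{rec}\ f\,x.\,M\\
M &::= a\mid\mathtt{fail}\mid\ell\mid x\,y\mid{!r}\mid r:=x\mid\mathtt{let}\ x=M\ \mathtt{in}\ M\mid\mathtt{if}\ x\ \mathtt{then}\ M\ \mathtt{else}\ M
\end{aligned}$$
Typing is standard. We use $\lambda$, tuples, patterns, sequencing and nested expressions as abbreviations. The term $\mathtt{io}\ x$ outputs the integer $x$ and returns the next integer of an input stream.

A ***program*** $P$ is a closed term of type $\mathtt{unit}$, and its size $|P|$ includes its types. Initially, ground references hold $0$, and each $r\in H$ holds $\ell_r=\lambda x.\mathtt{fail}$.

This is the language of [13] with two changes of presentation. Its initial stores and free ground variables are supplied by a prologue of assignments and inputs. Its method names, which programs cannot compare, are replaced by closures.

*Bounded operational semantics.* Fix a bound $h\ge0$ and an input stream. A closure is a pair $\kappa=(\ell,\eta)$, where the environment $\eta$ gives values to the free variables of $\ell$. Function values carry a ***rank*** $\rho\in\{0,\dots,h,\infty\}$:
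$$v ::= ()\mid n\mid\langle v,v\rangle\mid\kappa^\rho .$$
*Capping* at $j$ is defined by $\lfloor\kappa^\rho\rfloor_j=\kappa^{\min(\rho,j)}$. It acts componentwise on pairs and leaves everything else unchanged, including the environment inside $\kappa$.

A store $S$ maps references to values and records the inputs and outputs performed so far. Its *ground part* is everything except the contents of $H$.

Evaluation takes place at a ***level*** $j\le h$. It is written $(M,\eta,S)\Downarrow_j(\chi,S')$, where $\chi$ is a value, $\mathtt{fail}$ or $\mathtt{nil}$. As in [13], $\mathtt{nil}$ reports that the bound was reached. Abstractions, reads and writes obey:
$$\begin{aligned}
(\ell,\eta,S)&\Downarrow_j((\ell,\eta|_{\mathrm{fv}(\ell)})^\infty,\ S)\\
({!r},\eta,S)&\Downarrow_j(S(r),\ S)\\
(r:=x,\eta,S)&\Downarrow_j((),\ S[r\mapsto\lfloor\eta(x)\rfloor_j])
\end{aligned}$$
For a call $x\,y$, let $\eta(x)=\kappa^\rho$ with $\kappa=(\mathtt{rec}\ f\,z.N,\eta_0)$, and put $\eta_1=\eta_0[f\mapsto\kappa^\infty,z\mapsto\eta(y)]$. If $\rho=0$, the call yields $(\mathtt{nil},S)$. Otherwise it either stays at its level or descends:
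$$\frac{\rho>j\qquad(N,\eta_1,S)\Downarrow_j(\chi,S')}{(x\,y,\eta,S)\Downarrow_j(\chi,S')}
\qquad\quad
\frac{0<\rho\le j\qquad(N,\eta_1,S)\Downarrow_{\rho-1}(\chi,S')}{(x\,y,\eta,S)\Downarrow_j(\lfloor\chi\rfloor_{\rho-1},S')}$$
The remaining rules are the usual ones. They keep the level and propagate $\mathtt{fail}$ and $\mathtt{nil}$. A program starts at level $h$, with the initial contents of $H$ at rank $h$. The ***ordinary semantics*** is obtained by keeping all ranks at $\infty$.

To describe initial parts of runs, we also allow any call to be abandoned with an auxiliary outcome $\mathtt{stop}$, which propagates like $\mathtt{fail}$. Between calls, evaluation follows the structure of the term. Hence a program without a $\mathtt{stop}$-free derivation has, for every $m$, a derivation that stops after entering $m$ calls. We then say that it *diverges*, and its outputs are the limit of the outputs of these derivations.

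The ***behaviour*** of a program on an input stream is its sequence of outputs together with its outcome: $()$, $\mathtt{fail}$, $\mathtt{nil}$ or divergence. The behaviours on all streams form its *input/output tree*. Inner nodes are labelled by outputs and branch over inputs. Leaves are labelled by outcomes, with $\bot$ for silent divergence.

**Example 1.** The program of Section 1 never yields $\mathtt{nil}$ at bound 1. Every stored function has rank 1, so calling it descends to level 0. There, both `old` and `!r` have rank greater than the level, and further calls cost nothing.

A handler that replaces itself with $\lambda x.()$ needs bound 2, however often the main program installs it again.

In contrast, let $c_0=\lambda x.()$ and $c_{n+1}=\lambda x.(r:=c_n)$. Storing $c_n$ and then calling the contents of $r$ a total of $n+1$ times needs bound $n+1$.

**Lemma 1.** *If $(M,\eta,S)\Downarrow_j(\chi,S')$ and $S'(r)$ has rank greater than $j$, then $S'(r)=S(r)$.*

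*Proof.* All levels in the derivation are at most $j$. If $r$ were assigned, its last assignment would leave a value of rank at most $j$. ∎

Define the *result height* of a type by $\mathrm{res}(\theta\to\theta')=1+\mathrm{res}(\theta')$, taking maxima on products and $0$ on base types. Let $t$ be the maximum of $\mathrm{res}(\theta_r)$ over $r\in H$. Throughout, empty maxima are $0$.

**Proposition 1.** *A run at bound $h$ that does not yield $\mathtt{nil}$ has the same behaviour as the ordinary run. Conversely, a finite ordinary run, or initial part of one, with at most $m$ assignments to $H$ is reproduced without $\mathtt{nil}$ at every bound $h\ge(m+1)t$. In particular, a program can fail iff it can fail at some bound.*

*Proof.* Ranks affect a run only by aborting it with $\mathtt{nil}$, which gives the first claim.

For the second, put $b=(m-m')t$ once $m'$ assignments to $H$ have occurred. We maintain that every pending evaluation has level at least $b$, and that every function value of type $\theta$, wherever it occurs, has rank at least $b+\mathrm{res}(\theta)$. This holds initially, and $b\ge0$ never increases.

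A called function of type $\theta\to\theta'$ has $\rho-1\ge b+\mathrm{res}(\theta')$. So $\rho\neq0$, its body runs at level at least $b$, and capping its result preserves the invariant. An assignment caps at a level no smaller than the old $b$, which is the new $b$ plus $t$. ∎

A run of call depth at most $k$ makes at most $|P|^{k+1}$ assignments. So each bound of [13] is subsumed by one of ours. By Example 1, the converse fails already for $h=1$.

## 3 A Bounded Translation into Simple Types

The target language is that of Section 2 without higher-order references, under the usual call-by-value reduction. We add $\mathtt{nil}$ as a second aborting constant and allow mutual recursion, which is definable. Ranks are coded as tuples of bits, forming a type $\mathsf{Rank}$. We write $\bullet$ for the dummy function $\lambda x.\mathtt{fail}$ at any function type.

*Types.* At level $j$, a source value of type $\theta$ has target type $\mathsf{Val}_j(\theta)$. This is the identity on base types and acts componentwise on products. For $\theta=\theta_1\to\theta_2$ we set:
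$$\begin{aligned}
\mathsf{Port}_j(\theta)&=\mathsf{Rank}\times\textstyle\prod_{i<j}(\mathsf{Tab}_i\to\mathsf{Fun}_i(\theta))\\
\mathsf{Sto}_j&=\textstyle\prod_{r\in H}\mathsf{Port}_j(\theta_r)\\
\mathsf{Fun}_j(\theta)&=\mathsf{Val}_j(\theta_1)\times\mathsf{Sto}_j\to\mathsf{Val}_j(\theta_2)\times\mathsf{Sto}_j\\
\mathsf{Val}_j(\theta)&=\mathsf{Port}_j(\theta)\times\mathsf{Fun}_j(\theta)\\
\mathsf{Tab}_j&=\mathtt{unit}\to\textstyle\prod_{r\in H}\mathsf{Fun}_j(\theta_r)
\end{aligned}$$
These are simple types. Indeed, $\mathsf{Port}_j$ and $\mathsf{Sto}_j$ mention only lower levels. Then $\mathsf{Fun}_j$ and $\mathsf{Val}_j$ are defined by induction on $\theta$, and $\mathsf{Tab}_j$ comes last.

A function thus has a *portable part*, consisting of its rank and an open entry point for each lower level, and a *tied entry point* for the present level. Only portable parts are kept in the store that we pass around. Tied entry points for the stored functions are held in a *table*, which is built by recursion when the level is entered and is captured lexically.

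An assignment makes one component of the table obsolete. But it also leaves a rank of at most $j$ in that reference, and calls at such ranks do not use the tied entry point.

*Coercions.* For a portable part $p=\langle\rho,c_0,\dots,c_{j-1}\rangle$, let $\mathrm{cap}_j(p)$ replace $\rho$ with $\min(\rho,j)$. For $i<j$, let $p|_i$ drop the entry points from $c_i$ onwards. Let $\mathrm{pad}_j$ extend a shorter portable part with dummies until it has $j$ entry points.

For $i<j$ we define two macros. They are the identity on base types, act componentwise on products, and on function types are:
$$\begin{aligned}
\mathrm{down}_{j,i}(e',\langle\langle\rho,c_0,\dots,c_{j-1}\rangle,b\rangle)&=\langle\langle\rho,c_0,\dots,c_{i-1}\rangle,\ \lambda z.\,c_i\,e'\,z\rangle\\
\mathrm{up}_{i,j}(\langle p,b\rangle)&=\langle\mathrm{pad}_j(\mathrm{cap}_i(p)),\ \bullet\rangle
\end{aligned}$$
Here and below, patterns are matched before the right-hand side is built.

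*Terms.* A term $M:\theta$ is translated to $[\![M]\!]_j:\mathsf{Val}_j(\theta)\times\mathsf{Sto}_j$. Its free variables are those of $M$, at their translated types, together with $e:\mathsf{Tab}_j$ and $s:\mathsf{Sto}_j$.

Let $\ell=\mathtt{rec}\ f\,x.N$ be an abstraction of $P$, or one of the $\ell_r$, and let $\bar y$ be the tuple of its free variables. For every $j\le h$ we declare a global function $K_{\ell,j}$:
$$\begin{aligned}
K_{\ell,j}\langle e,\bar y,x,s\rangle&=\mathtt{let}\ f=\mathrm{mk}_{\ell,j}(e,\bar y)\ \mathtt{in}\ [\![N]\!]_j\\
\mathrm{mk}_{\ell,j}(e,\bar y)&=\langle\langle\infty,c_0,\dots,c_{j-1}\rangle,\ \lambda\langle x,s\rangle.\,K_{\ell,j}\langle e,\bar y,x,s\rangle\rangle\\
\text{where }c_i&=\lambda e'.\,\lambda\langle x,s\rangle.\,K_{\ell,i}\langle e',\mathrm{down}_{j,i}(e',\bar y),x,s\rangle .
\end{aligned}$$
The functions $K_{\ell,j}$ are mutually recursive, and $\mathrm{mk}$ is a macro. We write $s.r$ for the $r$-component of a tuple.

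**Base Cases:**

- $[\![a]\!]_j=\mathtt{let}\ w=a\ \mathtt{in}\ \langle w,s\rangle$
- $[\![\mathtt{fail}]\!]_j=\mathtt{fail}$
- $[\![\ell]\!]_j=\langle\mathrm{mk}_{\ell,j}(e,\bar y),\ s\rangle$
- $[\![{!r}]\!]_j=\langle\langle s.r,(e\,()).r\rangle,\ s\rangle$
- $[\![r:=x]\!]_j=\langle(),\ s[r\mapsto\mathrm{cap}_j(\pi_1x)]\rangle$

**Inductive Cases:**

- $[\![\mathtt{let}\ x=M\ \mathtt{in}\ N]\!]_j=\mathtt{let}\ \langle x,s\rangle=[\![M]\!]_j\ \mathtt{in}\ [\![N]\!]_j$
- $[\![\mathtt{if}\ x\ \mathtt{then}\ M\ \mathtt{else}\ N]\!]_j=\mathtt{if}\ x\ \mathtt{then}\ [\![M]\!]_j\ \mathtt{else}\ [\![N]\!]_j$

**Calls:** The term $[\![x\,y]\!]_j$ matches $x$ against $\langle\langle\rho,c_0,\dots,c_{j-1}\rangle,b\rangle$ and branches on $\rho$. If $\rho=0$, it is $\mathtt{nil}$. If $\rho>j$, it is $b\langle y,s\rangle$. If $\rho=i+1\le j$, it binds $c^r_i$ to the level-$i$ entry point in $s.r$, for each $r\in H$, and continues with:
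$$\begin{aligned}
&\mathtt{let}\ e'=\mathtt{rec}\ e'\,u.\ \langle\lambda z.\,c^r_i\,e'\,z\rangle_{r\in H}\ \mathtt{in}\\
&\mathtt{let}\ \langle w,s'\rangle=c_i\ e'\ \langle\mathrm{down}_{j,i}(e',y),\ \langle(s.r)|_i\rangle_{r\in H}\rangle\ \mathtt{in}\\
&\langle\mathrm{up}_{i,j}(w),\ \langle\mathtt{if}\ \mathrm{rank}(s'.r)>i\ \mathtt{then}\ s.r\ \mathtt{else}\ \mathrm{pad}_j(s'.r)\rangle_{r\in H}\rangle
\end{aligned}\tag{$*$}$$
The first line builds the table for level $i$, and the second performs the call. The third restores the entry points that were dropped from references of rank greater than $i$. Such references have not changed, by Lemma 1.

Finally, the program $P^{(h)}$ consists of the declarations of all $K_{\ell,j}$, followed by:
$$\begin{aligned}
&\mathtt{let}\ e=\lambda u.\langle\bullet\rangle_{r\in H}\ \mathtt{in}\\
&\mathtt{let}\ s=\langle\mathrm{cap}_h(\pi_1\,\mathrm{mk}_{\ell_r,h}(e,()))\rangle_{r\in H}\ \mathtt{in}\ \ \pi_1[\![P]\!]_h .
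\end{aligned}$$

*Model checking with the translation.* Starting from $h=0$, we proceed as follows.

1. If $P^{(h)}$ can reach $\mathtt{fail}$, report an error.
2. If $P^{(h)}$ can reach neither $\mathtt{fail}$ nor $\mathtt{nil}$, report that $P$ is safe.
3. Otherwise, increase $h$ and repeat.

This is the loop of [13], with a higher-order model checker in place of the SMT solver. For finitary programs each step is decidable, as we show next. For infinite data the checks can be attempted by predicate abstraction [11], with no guarantee of termination.

## 4 Soundness of the Translation

We first say when a closed target value represents a source value. The following notions are defined together, by induction on source values. Environments are treated as tuples, and $E$ ranges over closed target values of type $\mathsf{Tab}_j$. Let $\kappa=(\ell,\eta)$.

- An ***open $i$-entry*** of $\kappa$ is a value
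$$\lambda e'.\lambda\langle x,s\rangle.\,K_{\ell,i}\langle e',\mathrm{down}_{j,i}(e',Y),x,s\rangle$$
such that $Y\lhd_j^E\eta$ for some $j>i$ and some $E$.
- An ***$E$-tied $j$-entry*** of $\kappa$ is either a value $\lambda\langle x,s\rangle.K_{\ell,j}\langle E,Y,x,s\rangle$ with $Y\lhd^E_j\eta$, or a value $\lambda z.\,C\,E\,z$ with $C$ an open $j$-entry of $\kappa$.
- The relation $\lhd_j^E$ is equality on base types and is componentwise on products. On function types,
$$\langle\langle\rho,C_0,\dots,C_{j-1}\rangle,B\rangle\ \lhd^E_j\ \kappa^\rho$$
holds if $C_i$ is an open $i$-entry of $\kappa$ for all $i<\min(j,\rho)$ and, in case $\rho>j$, $B$ is an $E$-tied $j$-entry of $\kappa$.

These clauses place no condition on $E$. The condition appears in the relation for stores. For $s:\mathsf{Sto}_j$, we write $s\lhd^E_jS$ if $E\,()$ reduces without effects to a tuple $\langle B_r\rangle_{r\in H}$ such that
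$$\langle s.r,B_r\rangle\lhd^E_jS(r)\qquad\text{for all }r\in H.$$

**Theorem 1 (Soundness).** *For every program $P$ and bound $h$, over any domain $\mathbb D$, the program $P^{(h)}$ is simply typed and has no higher-order references. On every input stream, its behaviour is that of $P$ at bound $h$.*

*With types represented as shared graphs, $P^{(h)}$ is computable in time polynomial in $|P|$ and $h$. If the types of $P$ have depth at most $d$, those of $P^{(h)}$ have depth at most $(h+1)(d+2)$.*

*Proof.* The clauses of Section 3 have the stated types by inspection. Each subterm is translated at most once per level, and each macro has polynomial size.

Suppose that the types $\mathsf{Port}_j$ have depth at most $\delta$. Then $\mathsf{Val}_j$ and $\mathsf{Fun}_j$ have depth at most $\delta+d$, and $\mathsf{Tab}_j$ has depth at most $\delta+d+1$. Hence $\mathsf{Port}_{j+1}$ and the type of $K_{\ell,j}$ have depth at most $\delta+d+2$. Since $\mathsf{Port}_0$ has depth $0$, the bound on depth follows.

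The initial $s$ represents the initial store at level $h$. Its entry points are open entries by construction, and all its ranks equal $h$, so the dummy table is irrelevant. Lemma 2 below therefore applies to $P$.

If $P$ terminates at bound $h$, the lemma gives the same outputs and outcome for $P^{(h)}$. If $P$ diverges, apply the lemma to the derivation that stops after $m$ calls. The target produces the same outputs in a reduction of at least $m$ steps. This holds for all $m$, and target reduction is deterministic. So $P^{(h)}$ diverges with the same outputs. ∎

The lemma just used is proved in Appendix A.

**Lemma 2 (Correctness).** *Let $Y\lhd^E_j\eta$ and $s\lhd^E_jS$. Let $T$ be $[\![M]\!]_j$ with its variables, table and store instantiated by $Y$, $E$ and $s$. Suppose that $(M,\eta,S)\Downarrow_j(\chi,S')$ by a derivation that enters $m$ calls.*

*Then $T$, started in the ground part of $S$, reduces in at least $m$ steps to a term $T'$ with the ground part of $S'$. Moreover:*

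- *if $\chi$ is a value, then $T'=\langle V,s'\rangle$ with $V\lhd^E_j\chi$ and $s'\lhd^E_jS'$;*
- *if $\chi\in\{\mathtt{fail},\mathtt{nil}\}$, then $T'=\chi$.*

We now use Ong's theorem [17]. It states that MSO model checking is decidable for the trees generated by higher-order recursion schemes, and that acceptance by an alternating parity tree automaton is in $n$-EXPTIME at order $n$.

The input/output tree of a finitary program without higher-order references is such a tree. One passes the ground store explicitly and applies a continuation-passing translation, with tuples flattened into lists of arguments [8,6]. For types of depth $d$ this gives a scheme of order $O(d+1)$. Theorem 1 thus yields:

**Corollary 1.** *Given a finitary program $P$, a bound $h$ and an MSO sentence, it is decidable whether the input/output tree of $P$ at bound $h$ satisfies the sentence. For fixed $h$ and type depth $d$, reachability of $\mathtt{fail}$ and of $\mathtt{nil}$ is decidable in $O((h+1)(d+1))$-fold exponential time.*

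## 5 An Effect Analysis for Writes

We now determine for which reference types a bound suffices for all programs. We use an effect system in the style of Lucassen and Gifford [15], which records only writes to higher-order references. Annotated types are:
$$\tau ::= \mathtt{unit}\mid\mathtt{int}\mid\tau\times\tau\mid\tau\xrightarrow{W}\tau\qquad(W\subseteq H).$$
A ***signature*** $\Sigma$ gives each $r\in H$ an annotated function type. In a judgement $\Gamma\vdash M:\tau\,!\,W$, the set $W$ lists the permitted writes. The rules for higher-order references, calls and abstractions are:
$$\frac{}{\Gamma\vdash{!r}:\Sigma(r)\,!\,W}\qquad
\frac{\Gamma(x)=\Sigma(r)\qquad r\in W}{\Gamma\vdash r:=x:\mathtt{unit}\,!\,W}$$
$$\frac{\Gamma(x)=\tau\xrightarrow{W'}\tau'\qquad\Gamma(y)=\tau\qquad W'\subseteq W}{\Gamma\vdash x\,y:\tau'\,!\,W}\qquad
\frac{\Gamma,\ f:\tau\xrightarrow{W'}\tau',\ x:\tau\vdash N:\tau'\,!\,W'}{\Gamma\vdash\mathtt{rec}\ f\,x.N:\tau\xrightarrow{W'}\tau'\,!\,W}$$
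The other rules are those of simple types, with the same $W$ throughout. A ***$\Sigma$-program*** is a program with $\vdash P:\mathtt{unit}\,!\,H$. It may use any number of ground references and any annotated types.

The references that a value can write, by itself or through its results, are given by
$$\mathrm{wr}(\tau\xrightarrow{W}\tau')=W\cup\mathrm{wr}(\tau'),$$
with unions on products and $\emptyset$ on base types. Argument types do not contribute. Draw an edge $r\to r'$ whenever $r'\in\mathrm{wr}(\Sigma(r))$. We call $\Sigma$ ***write-acyclic*** if this graph has no cycle, counting self-loops as cycles.

Every stratified signature is write-acyclic. So is $r:\mathtt{int}\xrightarrow{\emptyset}\mathtt{int}$, which types both Landin's knot and the program of Section 1.

**Theorem 2 (Dichotomy).** *Let $\mathbb D$ be finite. For every signature $\Sigma$, the following are equivalent.*

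1. *$\Sigma$ is write-acyclic.*
2. *There is a bound at which no $\Sigma$-program yields $\mathtt{nil}$.*
3. *There is a computable, behaviour-preserving translation of $\Sigma$-programs into programs without higher-order references.*
4. *MSO model checking is decidable for $\Sigma$-programs in the ordinary semantics.*
5. *Reachability of $\mathtt{fail}$ is decidable for $\Sigma$-programs in the ordinary semantics.*
6. *From a $\Sigma$-program one can compute a number $k$ such that, if the program can fail, it can fail within call depth $k$.*

*The implications $1\Rightarrow2\Rightarrow3$ also hold for infinite $\mathbb D$.*

*Proof.* Lemma 3 below gives $1\Rightarrow2$. Proposition 1 and Theorem 1 give $2\Rightarrow3$, after replacing the unreachable $\mathtt{nil}$ with $\mathtt{fail}$. Ong's theorem gives $3\Rightarrow4$, and $4\Rightarrow5$ is immediate. Lemma 4 below gives $5\Rightarrow1$.

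For $5\Rightarrow6$, decide whether the program can fail. If it can, search for a failing run and return its depth; otherwise return $0$. For $6\Rightarrow5$, runs of call depth at most $k$ have computably bounded length, so over finite data they can be enumerated. ∎

For a write-acyclic signature, define the *height* of annotated types and of sets of references by
$$\|\tau\xrightarrow{W}\tau'\|=1+\max(\|W\|,\|\tau'\|),\qquad\|W\|=\max_{r\in W}\|\Sigma(r)\|,$$
with maxima on products and $0$ on base types. This is well founded, since $\|\Sigma(r)\|$ refers only to successors of $r$.

**Lemma 3.** *If $\Sigma$ is write-acyclic and $h\ge\|H\|$, then no $\Sigma$-program yields $\mathtt{nil}$ at bound $h$.*

*Proof.* Call $(\ell,\eta)^\rho$ *good* at $\tau$ if $\rho\ge\|\tau\|$ and there is a context $\Gamma$ in which $\ell$ has type $\tau$ and at which $\eta$ is good. Constants are good at their types. Pairs, environments and stores are good componentwise. If $v$ is good at $\tau$ and $i\ge\|\tau\|$, then $\lfloor v\rfloor_i$ is good at $\tau$.

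Suppose that $\Gamma\vdash M:\tau\,!\,W$, that $\eta$ and $S$ are good, and that $j\ge\|W\|$. We show by induction on a derivation of $(M,\eta,S)\Downarrow_j(\chi,S')$ that $\chi\neq\mathtt{nil}$, and that $\chi$ and $S'$ are good when $\chi$ is a value. New closures have rank $\infty$, so only two cases need an argument.

For $r:=x$ we have $r\in W$. Hence $j\ge\|\Sigma(r)\|$, and the capped value is good.

For a call at type $\tau_1\xrightarrow{W'}\tau$, goodness gives $\rho\ge1+\max(\|W'\|,\|\tau\|)$. In particular $\rho\neq0$. Also $j\ge\|W'\|$, because $W'\subseteq W$. So the body runs in a good environment at level $\min(j,\rho-1)\ge\|W'\|$, and the induction hypothesis applies. If the result is capped, it is capped at $\rho-1\ge\|\tau\|$ and remains good.

The initial store is good and the initial level is at least $\|H\|$, so the claim applies to the whole program. ∎

For the converse we code counters as chains of closures, following the idea that Kobayashi uses for exceptions [9, Theorem 3.1]. The task is to extract such a coding from an arbitrary cycle.

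**Lemma 4.** *If $\Sigma$ is not write-acyclic, then reachability of $\mathtt{fail}$ is undecidable for finitary $\Sigma$-programs.*

*Proof.* We work in the ordinary semantics. Every annotated type has a default value $\mathsf d$, built from $()$, $0$, pairs and $\lambda x.\mathtt{fail}$.

Write $\tau\prec\tau'$ if there are closed functions $\mathit{in}:\tau\xrightarrow{\emptyset}\tau'$ and $\mathit{out}:\tau'\xrightarrow{H}\tau$ with the following property. For each value $v$, the call $\mathit{in}\ v$ returns some $w$ without effects, and $\mathit{out}\ w$ returns $v$ in whichever store it is started. Such pairs compose. There are three basic instances:

| Relation | $\mathit{in}\ v$ | $\mathit{out}\ w$ |
|---|---|---|
| $\tau\prec\tau\times\tau'$, and symmetrically | $\langle v,\mathsf d\rangle$ | $\pi_1w$ |
| $\tau\prec(\tau'\xrightarrow{W}\tau)$ | $\lambda x.\,v$ | $w\,\mathsf d$ |
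| $\Sigma(r)\prec(\tau'\xrightarrow{W}\tau'')$, for $r\in W$ | $\lambda x.(r:=v;\ \mathsf d)$ | $w\,\mathsf d;\ {!r}$ |

By induction on $\tau$, if $r\in\mathrm{wr}(\tau)$ then $\Sigma(r)\prec\tau$ by a nonempty composite of these instances. Following a cycle, we obtain a nonempty composite $\tau\prec\tau$ for some function type $\tau=\Sigma(r)$. Its outermost factor comes from the second or third row. Therefore applying the value of $\mathit{in}\ v$ to $\mathsf d$ returns without touching any ground reference.

Take a ground reference $g$. Represent zero by $\lambda x.(g:=1;\mathsf d)$ at type $\tau$. Use $\mathit{in}$ for successor, and $\mathit{out}$ for the predecessor of a positive number. The term $g:=0;\ w\,\mathsf d;\ {!g}$ tests whether $w$ represents zero.

A two-counter machine is now simulated by one recursive function with effect $H$. Its arguments are the two counters and a tuple of bits for the control state, and it executes $\mathtt{fail}$ in the halting state. Halting of these machines is undecidable [16]. ∎

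The stored functions in this proof read no references. So restricting their reads would not make any cyclic signature decidable.

The annotations need not be supplied by the programmer.

**Proposition 2.** *Given a simply typed program, one can decide in polynomial time whether it is a $\Sigma$-program for some write-acyclic $\Sigma$. If so, one can compute in polynomial time a bound at which it never yields $\mathtt{nil}$.*

*Proof.* Put a set variable on every arrow in the types of the references, variables and subterms. The typing rules become constraints of the forms $r\in W$ and $W'\subseteq W$. These have a least solution, found by propagation. The graph of a signature only grows with the solution, so it suffices to test the least one for cycles. If it has none, return $\|H\|$. ∎

## 6 Cost of the Translation

The running time in Corollary 1 is a tower of exponentials whose height is linear in $h$. We show that this is inherent, even for small types.

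**Theorem 3.** *For every $h\ge0$, reachability of $\mathtt{fail}$ at bound $h$ is $(h+2)$-EXPTIME-hard over $\mathbb D=\{0,1\}$. This holds for programs that never yield $\mathtt{nil}$ at bound $h$, whose types have depth at most 2, and whose only higher-order reference has type $U=\mathtt{unit}\to\mathtt{int}$.*

*Proof.* We use the higher-order counters of Jones [7], but pass their arguments through the store so that their types do not grow.

Let $N_0=2^n$ and $N_{i+1}=2^{N_i}$. A *0-numeral* is a tuple of $n$ bits. For $i\ge1$ put
$$\mathrm{app}_i(f,x)=(r:=x;\ f\,()),\qquad\mathrm{lam}_i\,x.M=\lambda u.\ \mathtt{let}\ x={!r}\ \mathtt{in}\ M .$$
For $i=0$, use $n$ ground references in place of $r$. Each $\mathrm{lam}_i$ reads its argument first, so nested applications do not interfere.

An *$(i+1)$-numeral* is a value $f:U$. It represents the number below $N_{i+1}$ whose binary digit at position $x$ is $\mathrm{app}_i(f,x)$, for every $i$-numeral $x$.

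Stage $i$ of the construction defines zero, equality, and increment and decrement modulo $N_i$ on $i$-numerals. Stage 0 uses Boolean circuits. Given stage $i$, the quantifiers below are loops over $i$-numerals, and stage $i+1$ is:
$$\begin{aligned}
\mathit{zero}&=\mathrm{lam}_i\,x.\ 0\\
\mathit{inc}\ f&=\mathrm{lam}_i\,x.\ \mathrm{app}_i(f,x)\ \mathrm{xor}\ (\forall y<x.\ \mathrm{app}_i(f,y)=1)\\
\mathit{dec}\ f&=\mathrm{lam}_i\,x.\ \mathrm{app}_i(f,x)\ \mathrm{xor}\ (\forall y<x.\ \mathrm{app}_i(f,y)=0)\\
\mathit{eq}\langle f,f'\rangle&=\forall x.\ \mathrm{app}_i(f,x)=\mathrm{app}_i(f',x).
\end{aligned}$$

Consider a deterministic one-tape machine running in $(h+2)$-fold exponential time, which ends by idling on cell 0. Choose $n$, polynomial in the input length, so that $N_{h+1}$ exceeds twice the sum of the running time and the input length. Regard the tape as a cycle of $N_{h+1}$ cells.

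A recursive function $\mathit{cell}\langle t,p\rangle$ on $(h+1)$-numerals returns the contents of cell $p$ at time $t$, including the state if the head is there. At time zero it compares $p$ with the input positions. At other times it applies the transition table to the three neighbouring cells at time $t-1$. The main program fails iff cell 0 carries the accepting state at time $N_{h+1}-1$. It has polynomial size, and all its types have depth at most 2.

It remains to exclude $\mathtt{nil}$. We maintain two facts: every $i$-numeral with $i\ge1$ has rank at least $i$, and the code of stage $i+1$ runs at level at least $i$.

The main program runs at level $h$ and uses stage $h+1$. Functions other than numerals keep rank $\infty$, because they are neither stored nor returned by numerals. Calling them preserves the level and caps nothing. No stage calls a higher one. An occurrence of $\mathrm{app}_i(f,x)$ runs at level at least $i$, so for $i\ge1$ it stores $x$ with rank at least $i$. Since $f$ has rank at least $i+1$, the call is allowed and its body runs at level at least $i$. The result is an integer, which capping does not affect. Both facts are thus preserved, and no call has rank 0. ∎

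Suppose a polynomial-time translation removed the higher-order reference from these programs, preserved reachability and finiteness of data, and produced types of depth $d'$. Ong's theorem would then solve an $(h+2)$-EXPTIME-hard problem in $O(d'+1)$-fold exponential time. By the time hierarchy theorem, $d'=\Omega(h)$. Hence, for source types of fixed depth at least 2, the growth of depth in Theorem 1 is optimal up to a constant factor.

## A Proof of Lemma 2

We identify a macro applied to values with the value to which it reduces. These reductions terminate and have no effects.

**Lemma 5 (Properties of representations).** *Let $\kappa=(\ell,\eta)$ with $\ell=\mathtt{rec}\ f\,x.N$.*

(a) *If $Y\lhd^E_j\eta$, then $\mathrm{mk}_{\ell,j}(E,Y)\lhd^E_j\kappa^\infty$.*

(b) *If $V\lhd^E_jv$ and $i<j$, then $\mathrm{down}_{j,i}(E',V)\lhd^{E'}_iv$ for every $E'$.*

(c) *If $V\lhd^{E'}_iv$ and $i<j$, then $\mathrm{up}_{i,j}(V)\lhd^E_j\lfloor v\rfloor_i$ for every $E$.*

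(d) *Let $B$ be an $E$-tied $j$-entry of $\kappa$, or a term $C\,E$ with $C$ an open $j$-entry of $\kappa$. Let $X\lhd^E_jv$. Then $B\langle X,s\rangle$ reduces, in at least one step and without effects, to an instance of $[\![N]\!]_j$ with table $E$ and store $s$, whose variables are related by $\lhd^E_j$ to $\eta[f\mapsto\kappa^\infty,x\mapsto v]$.*

*Proof.* Part (a) is immediate from the definitions. For (b) and (c) it suffices to consider $v=\kappa^\rho$.

(b) The retained entry points include all those below $\min(i,\rho)$. If $\rho>i$, then $i<\min(j,\rho)$, so the entry point $C_i$ of $V$ is an open $i$-entry of $\kappa$. Hence $\lambda z.\,C_i\,E'\,z$ is an $E'$-tied $i$-entry.

(c) The new rank is $\min(\rho,i)<j$. So no tied entry is required, and the required open entries are exactly those guaranteed by $V\lhd_i^{E'}v$.

(d) We first show that the term reduces to $K_{\ell,j}\langle E,Y,X,s\rangle$ with $Y\lhd^E_j\eta$. For a tied entry of the first form this is immediate. In the other cases, the term reduces to $K_{\ell,j}\langle E,\mathrm{down}_{j',j}(E,Y'),X,s\rangle$, where $Y'\lhd^{E''}_{j'}\eta$ for some $j'>j$ and some $E''$. Then (b) applies. Now unfold $K_{\ell,j}$ and use (a) for $f$. ∎

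*Proof of Lemma 2.* We use induction on the source derivation, for all $j$ and $E$ simultaneously. Let $E\,()$ reduce to $\langle B_r\rangle_{r\in H}$.

**Base cases.**

1. *$M=a$ or $M=\mathtt{fail}$.* Both sides perform the same operation. The claim follows because $\lhd^E_j$ is equality on base types and is componentwise on products.
2. *$M=\ell$.* This is Lemma 5(a).
3. *$M={!r}$.* The target returns $\langle s.r,B_r\rangle$, which represents $S(r)$ by the definition of $s\lhd^E_jS$.
4. *$M=(r:=x)$.* Let $\langle p,B\rangle\lhd^E_j\eta(x)=\kappa^\rho$. The new source value has rank $\min(\rho,j)\le j$. It requires the same open entries as before, and no tied entry. So $\langle\mathrm{cap}_j(p),B_r\rangle$ represents it. The other references are unchanged.
5. *A call of rank 0.* Related values have equal ranks, so the target yields $\mathtt{nil}$.
6. *An abandoned call.* No call is entered, and we take the empty reduction.

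**Inductive cases.** If a premise ends in $\mathtt{fail}$, $\mathtt{nil}$ or $\mathtt{stop}$, its target reduction takes place in an evaluation context and gives the conclusion directly. We therefore describe the continuation only for premises that return values.

1. *$\mathtt{let}$.* The induction hypothesis for the first premise gives a value and a store related at the same $j$ and $E$. The relation on environments does not depend on the store. So the induction hypothesis applies to the second premise, and the step counts add up.
2. *$\mathtt{if}$.* Both sides take the same branch, to which the induction hypothesis applies.
3. *A call of rank $\rho>j$.* The target applies an $E$-tied $j$-entry of the called closure. Lemma 5(d) accounts for the call with at least one step. The induction hypothesis applies to the body.
4. *A call of rank $\rho=i+1\le j$.* The target executes $(*)$. We follow its three lines.

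   The first line builds the value
   $$E'=\mathtt{rec}\ e'\,u.\ \langle\lambda z.\,C^r_i\,e'\,z\rangle_{r\in H},$$
   where $C^r_i$ is the level-$i$ entry point in $s.r$. Thus $E'\,()$ reduces to $\langle\lambda z.\,C^r_i\,E'\,z\rangle_{r\in H}$. For each $r$,
   $$\langle(s.r)|_i,\ \lambda z.\,C^r_i\,E'\,z\rangle=\mathrm{down}_{j,i}(E',\langle s.r,B_r\rangle)\ \lhd^{E'}_i\ S(r)$$
   by Lemma 5(b). Hence $\langle(s.r)|_i\rangle_{r\in H}\lhd^{E'}_iS$.

   In the second line, the lowered argument represents the source argument at $i$ and $E'$, again by Lemma 5(b). Since $i<\min(j,\rho)$, the value of $c_i$ is an open $i$-entry of the called closure. Lemma 5(d) accounts for the call, and the induction hypothesis applies to the body at level $i$ with table $E'$. If the body returns $(v,S')$, the target obtains $\langle V,s'\rangle$ with $V\lhd^{E'}_iv$ and $s'\lhd^{E'}_iS'$.

   In the third line, $\mathrm{up}_{i,j}(V)\lhd^E_j\lfloor v\rfloor_i$ by Lemma 5(c), and $\lfloor v\rfloor_i$ is the source result. For the store, fix $r$. The rank in $s'.r$ is that of $S'(r)$, and there are two possibilities.

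   - The rank exceeds $i$. Then $S'(r)=S(r)$ by Lemma 1. The target keeps $s.r$, and $\langle s.r,B_r\rangle\lhd^E_jS'(r)$.
   - The rank is at most $i$. Then $s'.r$ contains open entries for all levels below that rank, and no tied entry is required at level $j$. So $\langle\mathrm{pad}_j(s'.r),B_r\rangle\lhd^E_jS'(r)$.

   The returned store therefore represents $S'$ at level $j$ with table $E$. ∎
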